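# What Linear Event Owners Can Certify: A Selection Cost That Survives Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit can be stored as confidence intervals for linear statistics, each with its own failure allocation, and projected later onto whichever claim is requested. This is the implemented form of the event ownership of Li and Chen (2026). We determine its worst-case inspection cost on frames with finitely many outcome categories.

Consider $m$ indicator claims of VC dimension $d\ge2$. For simultaneous ranges of small width $\varepsilon$ at error level $\delta\le1/10$, the cost has order
$$\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\log m}{\varepsilon}.$$
Unrestricted confidence sets need only the first term, so the gap is unbounded already at $d=2$. The lower bound allows adaptive inspection, statistics and allocations selected from earlier data, any valid interval method, and exact projection.

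We also bound the loss for every finite family of real-valued scores on $k$ categories. Two rounds of linear owners match the best unrestricted worst-case width, up to an absolute constant, with $2\lceil\log(k/\delta)\rceil$ times as many inspections. The order $\log k$ cannot be reduced. The results concern inspections; the constructions need not be computationally efficient.

## 1 Introduction

An auditor inspects some records, each carrying a detailed category code. Later, a user asks what fraction of all records falls in a particular group of codes. The group belongs to a known catalogue, but the catalogue is long. The auditor has kept the inspected values and a collection of confidence intervals. How many inspections were needed for that evidence to answer every question in the catalogue?

Li and Chen (2026) give a contract under which such reuse is valid. Each statistical event has an *owner*, which fixes a statistic and a failure allocation at its birth. Later claims are evaluated over the outcomes compatible with these events. Their implementation uses linear statistics and linear programming. They also show that selection among $m$ unstructured hypotheses can multiply expected starting wealth by a factor approaching $m$, and they identify additional structure as a possible way around this price.

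Finite VC dimension is the standard structure of this kind, and there is reason to expect linear owners to exploit it. Chaining proofs of uniform convergence combine bounds on linear statistics through a union bound. Owners can also be selected from earlier data, so they can adapt to the unknown distribution. We show that this freedom removes one power of $1/\varepsilon$ from the cost of a long catalogue, and in the worst case nothing more.

There are three findings.

- **The family size survives.** Lines in a finite plane have VC dimension two, yet linear owners need order $(\log m)/\varepsilon$ inspections for them when the plane is large (Theorem 1).
- **One round of selection is enough.** A pilot sample followed by one audit attains the worst-case rate for indicator families (Theorem 5).
- **The alphabet limits the loss.** For arbitrary finite families of scores, the overhead relative to the best unrestricted method is $O(\log(k/\delta))$, after a constant relaxation of width (Theorem 6).

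The lower bound constructs a second frame that the owners are unlikely to exclude, using only their coverage guarantees. The upper bounds use fixed-sample intervals and hold for the linear programming relaxation. Section 5 describes the closest earlier work and the techniques we borrow.

## 2 Selecting statistics from the past does not remove the family size

### 2.1 The contract being tested

A *frame* is a vector $z\in\mathcal X^M$, where $\mathcal X$ has $k\ge2$ categories. Write $P_z$ for its distribution of categories, and $Pf$ for the mean of $f$ under a law $P$. Claims concern $P_zf$ for $f$ in a finite nonempty family $\mathcal F$ of real scores. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked logarithms are natural.

An auditor makes at most $N$ inspections. Each may depend on the history $\mathcal H_t$, which contains the outcomes and private randomness used so far. A *linear statistic* has the form
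$$G(z)=\sum_{i=1}^M g_i(z_i)$$
with arbitrary functions $g_i$. These are exactly the linear functions of the categorical coordinates used by Li and Chen.

The auditor may create countably many *linear owners*. Owner $j$ is born at a stopping time $b_j$. Its linear statistic $G_j$ and allocation $\alpha_j\ge0$ are determined by $\mathcal H_{b_j}$. From the final transcript it outputs a penalty $\psi_j:\mathbb R\to[0,\infty]$ whose sublevel sets are intervals. For every frame $z$ we require
$$\mathbb E_z\big[\psi_j(G_j(z))\mid\mathcal H_{b_j}\big]\le\alpha_j,\qquad \sum_j\alpha_j\le\delta\quad\text{on every path}.\tag{1}$$
The compatible set is
$$\mathcal S=\Big\{y\in\mathcal X^M:\ y\text{ agrees with all inspections},\ \sum_j\psi_j(G_j(y))<1\Big\}.\tag{2}$$
Markov's inequality gives $\Pr_z(z\in\mathcal S)\ge1-\delta$.

For $\psi_j(u)=\mathbf 1\{u\notin I_j\}$, this is Li and Chen's contract with linear statistics. The interval $I_j$ may come from any valid method, including the running intersection of a confidence sequence.

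Penalties also cover mixtures. Suppose a prior $\nu$ on countably many linear statistics $G_\theta$ is chosen at birth. Let $W(\theta,u)$ be an e-value for the hypothesis $G_\theta(z)=u$, conditionally on birth, with interval sublevel sets in $u$. Give $\theta$ the allocation $\alpha\nu(\theta)$ and the penalty $\alpha\nu(\theta)W(\theta,\cdot)$. Every $y\in\mathcal S$ then satisfies $\sum_\theta\nu(\theta)W(\theta,G_\theta(y))<1/\alpha$, and hence all PAC-Bayes inequalities derived from this event.

The *width* of $\mathcal S$ is
$$\max_{f\in\mathcal F}\ \max_{y,y'\in\mathcal S}\ (P_yf-P_{y'}f),$$
or zero if $\mathcal S$ is empty. Let $N_{\rm own}(\mathcal F,\varepsilon,\delta)$ be the least $N\ge1$ with the following property: for every $M$, some auditor with linear owners has width at most $\varepsilon$, with probability at least $1-\delta$ on every frame. Define $N_{\rm free}$ in the same way, allowing any random set of frames with coverage $1-\delta$.

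### 2.2 A finite-field witness

Let $\mathcal X=\mathbb F_q^2$. For $d\le q$, let $\mathcal F_{q,d}$ consist of the indicators of graphs of polynomials of degree less than $d$. It has $m=q^d$ members. Its VC dimension is at most $d$, because shattering $d+1$ points would require two distinct graphs with $d$ common points.

**Theorem 1 (Obstruction for linear owners).** *Let $N\ge64$ and $M=2N$. Let $d$ be even with $2\le d\le N$, and let $q\ge(64N)^{10}$ be a power of two. Consider any auditor for $\mathcal F_{q,d}$ that makes at most $N$ inspections and satisfies (1).*

*(i) On some frame, with probability at least $0.97-4\delta$, the width is at least*
$$\min\Big\{\frac1{16},\ \frac{\log_2m}{64N}\Big\}.$$

*(ii) If all owners are born before the first inspection, the same statement holds with*
$$\min\Big\{\frac1{32},\ \frac1{46}\sqrt{\frac{\log_2m}{N}}\Big\}.$$

We first show that a random graph looks uniform in any fixed ordering of the categories. We then show that a valid owner has little power to separate laws that look alike in its orderings.

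Call two laws *$\kappa$-close* in an ordering of $\mathcal X$ if their distribution functions differ everywhere by at most $\kappa$. Let $U$ be uniform on $\mathcal X$. Let $\Gamma$ be a uniformly random graph from the family, and let $\mu_\Gamma$ be uniform on $\Gamma$.

**Proposition 2 (Balanced graphs).** *Under the assumptions of Theorem 1, fix $M$ orderings of $\mathcal X$. Except with probability at most $m^{-1/4}/512$, the law $\mu_\Gamma$ is $1/(8M)$-close to $U$ in all of them.*

**Proof.** For a fixed set $A$, the count $q\mu_\Gamma(A)$ is a sum of $q$ indicators that are $d$-wise independent. Its mean is $qU(A)$. Its $d$th central moment equals that of an independent sum, and symmetrization bounds this moment by $(dq)^{d/2}$.

Let $L$ be the power of two in $[32N,64N)$, so that $L$ divides $q^2$. Markov's inequality gives
$$\Pr\big(|\mu_\Gamma(A)-U(A)|>1/L\big)\le(dL^2/q)^{d/2}.$$
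In each ordering, apply this to the initial segments of $U$-mass $1/L,2/L,\dots,1$. If none deviates, monotonicity gives closeness $2/L\le1/(8M)$. Since $M\le L/16$, $d\le L/32$ and $L^5\le\sqrt q$, the total failure probability is at most
$$ML\Big(\frac{dL^2}{q}\Big)^{d/2}\le\Big(\frac{L^5}{512q}\Big)^{d/2}\le\frac{m^{-1/4}}{512}.\qquad\square$$

### 2.3 What a valid owner cannot exclude

Run the auditor on a frame with independent entries of law $P$. A *$Q$-completion* $y$ keeps the inspected outcomes. Given the transcript, its other entries are independent with law $Q$. An owner's statistic gives each subject $i$ an ordering of $\mathcal X$, by increasing $g_i$ with a fixed rule for ties.

**Proposition 3 (Completion bounds).** *Fix an owner $(G,\alpha,\psi)$ and condition on its birth history.*

*(a) If $Q$ is $\kappa$-close to $P$ in the owner's $M$ orderings, then $\mathbb E\psi(G(y))\le2(1+\kappa)^M\alpha$.*

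*(b) If $Q\ge(1-\rho)P$ with $0<\rho<1$, then $\mathbb E\psi(G(y))\le2(1-\rho)^{-N}\alpha$.*

*(c) Suppose $P$ and $Q$ have the same support. Let $\Lambda=\prod P(y_i)/Q(y_i)$, over the subjects first inspected after birth. Then $\mathbb E[\psi(G(y))/\Lambda]\le\alpha$.*

**Proof.** Let $V$ be the subjects uninspected at birth, and let $I\subseteq V$ be those inspected later. We compare two ways of generating a transcript and a frame $x$.

In the first, inspections return draws from $P$, and each $i\in V\setminus I$ is then filled independently from a law $Q_i$. In the second, all entries in $V$ are drawn independently from laws $\Pi_i$, and the auditor runs on that frame. There $x$ is the true frame, so (1) gives $\mathbb E\psi(G(x))\le\alpha$.

Once the auditor's randomness is fixed, $x$ determines the run and the set $I$. If $P,Q_i\ll\Pi_i$, the first experiment therefore has density
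$$\prod_{i\in I}\frac{P(x_i)}{\Pi_i(x_i)}\prod_{i\in V\setminus I}\frac{Q_i(x_i)}{\Pi_i(x_i)}\tag{3}$$
with respect to the second. Taking $Q_i=\Pi_i=Q$ proves (c).

For (a) and (b), choose laws $Q_i^-$ and $Q_i^+$ stochastically below and above $Q$ in the ordering of subject $i$. Couple the three completions monotonically, with a common transcript. Then $G(x^-)\le G(y)\le G(x^+)$. Since the sublevel sets of $\psi$ are intervals,
$$\psi(G(y))\le\psi(G(x^-))+\psi(G(x^+)).$$
It suffices to bound (3) for $x^-$, since reversing the orderings handles $x^+$. Let $\mathbf e_i$ be the point mass at the first category in the ordering of subject $i$.

For (a), let $Q_i^-$ have distribution function $\min\{1,F_P+\kappa\}$ in that ordering. It is stochastically below $Q$, and $Q_i^-\le P+\kappa\mathbf e_i$ as measures. With $\Pi_i=(P+\kappa\mathbf e_i)/(1+\kappa)$, every factor of (3) is at most $1+\kappa$.

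For (b), take $Q_i^-=\Pi_i=(1-\rho)P+\rho\mathbf e_i$, which is stochastically below $Q$. Each of the at most $N$ inspected subjects contributes at most $1/(1-\rho)$. Every other subject contributes one. $\square$

Each bound is proportional to $\alpha$ and has no additive error. This is what allows a sum over arbitrarily many owners.

**Proof of Theorem 1.** *(i)* Draw $z$ with independent entries from $P=U$, and draw $\Gamma$ independently. Set
$$\rho=\min\{1/2,\ (\log_2m)/(8N)\}.$$
Form $y$ by replacing each uninspected entry, independently with probability $\rho$, by a draw from $\mu_\Gamma$. Given $\Gamma$, this is a $Q$-completion for $Q=(1-\rho)U+\rho\mu_\Gamma$.

The graph is independent of every birth history, so Proposition 2 applies to each owner's orderings. Use Proposition 3(a) when the graph is balanced, and 3(b) otherwise. Since $(1-\rho)^{-N}\le4^{\rho N}\le m^{1/4}$,
$$\mathbb E[\psi_j(G_j(y))\mid\mathcal H_{b_j}]\le2\big(e^{1/8}+1/512\big)\alpha_j\le3\alpha_j.$$
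Summing over owners and applying Markov's inequality gives $\Pr(y\notin\mathcal S)\le3\delta$.

At least $N$ subjects are uninspected. Also $\log_2m\ge240$, so $\rho N\ge16$. By Chernoff's bound, fewer than $\rho N/4$ entries are replaced with probability at most $e^{-9\rho N/32}<0.02$. The frame $z$ meets $\Gamma$ with probability at most $M/q<0.01$. Hence, with probability at least $0.97-4\delta$,
$$y,z\in\mathcal S\qquad\text{and}\qquad P_y(\Gamma)-P_z(\Gamma)\ge\rho/8.\tag{4}$$
Averaging over $z$ yields a fixed frame with the stated property.

*(ii)* Let $\Gamma'=\Gamma+(0,1)$. It is also a uniformly random graph, and it is disjoint from $\Gamma$. Put
$$P=\frac{\mu_\Gamma+\mu_{\Gamma'}}2,\qquad Q=P+\rho(\mu_\Gamma-\mu_{\Gamma'}),\qquad \rho=\min\Big\{\frac14,\sqrt{\frac{\log_2m}{32N}}\Big\}.$$
Draw the entries of $z$ independently from $P$. Move each uninspected entry on $\Gamma'$ to the corresponding point of $\Gamma$, independently with probability $2\rho$. The result $y$ is a $Q$-completion.

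Statistics born at time zero are independent of $\Gamma$. For each owner, both graphs are therefore balanced except with probability at most $m^{-1/4}/256$. When they are balanced, $Q$ is $1/(8M)$-close to $P$.

All owners now share the same ratio $\Lambda$. Each new outcome multiplies it by a factor of conditional mean $(1-4\rho^2)^{-1}$. Thus $\mathbb E\Lambda\le4^{4\rho^2N}\le m^{1/4}$, and the event $A=\{\Lambda\le100m^{1/4}\}$ has probability at least $0.99$. Parts (a) and (c) of Proposition 3 give
$$\mathbb E[\psi_j(G_j(y))\mathbf 1_A\mid\mathcal H_0]\le\big(2e^{1/8}+100/256\big)\alpha_j\le3\alpha_j.$$
Therefore $\Pr(y\notin\mathcal S)\le3\delta+0.01$. Given the transcript and $\Gamma$, uninspected entries move independently with probability $\rho$, and again $\rho N\ge16$. So (4) holds with probability at least $0.97-4\delta$, and averaging completes the proof. $\square$

In part (i), the troublesome claim is drawn independently of the audit, and its true value is zero. It nevertheless remains OPEN at every threshold in $[0,\rho/8)$. The second frame $y$ is an actual assignment of categories, so a more exact solver cannot remove it.

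## 3 Two rounds of owners attain the lower bound

### 3.1 One native interval

Our upper bounds use two batches of $N$ uniform inspections with replacement. The pilot has empirical law $\widetilde P$, and the second batch has empirical law $\widehat P$. Write $\|g\|=(\widetilde Pg^2)^{1/2}$.

Suppose $g$ is chosen before the second batch and $|g|\le a$. Put $\ell=\log(2/\alpha)$. With conditional probability at least $1-\alpha$, the law $Q=P_z$ satisfies
$$|Qg-\widehat Pg|\le\frac{\widehat Pg^2}{2a}+\frac{2a\ell}{N}.\tag{5}$$
Indeed, $e^{t-t^2}\le1+t$ for $t\ge-1/2$. For $Y=\pm g(X)/(2a)$ with $X\sim P_z$, this gives $\mathbb Ee^{Y-Y^2-\mathbb EY}\le1$. Multiplying over the batch and applying Markov's inequality to each sign proves (5).

The same interval is available on the pilot. For a set $B$ fixed at time zero it implies
$$Q(B)\le\tfrac32\widetilde P(B)+2\ell/N.\tag{6}$$

To *audit $g$ at level $a$*, let $\bar g$ be $g$ clipped to $[-a,a]$. Create two owners of the form (5), each with allocation $\alpha$. One is for $\bar g$ with bound $a$, and the other is for $\bar g^2$ with bound $a^2$.

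**Proposition 4 (Clipped audit).** *Every law $Q$ satisfying these two intervals obeys*
$$|Qg-\widehat P\bar g|\le Q\min\{g^2/a,|g|\}+4a\ell/N.$$

**Proof.** The second interval and $\bar g^4\le a^2\bar g^2$ give $\widehat P\bar g^2\le2Q\bar g^2+4a^2\ell/N$. The first then gives $|Q\bar g-\widehat P\bar g|\le Q\bar g^2/a+4a\ell/N$. Finally, $\bar g^2/a+|g-\bar g|=\min\{g^2/a,|g|\}$. $\square$

### 3.2 The rate for indicator families

**Theorem 5 (Worst-case inspection cost).** *Let $d,m$ be integers with $2\le d\le\log_2m$. Let $0<\varepsilon\le c$ and $0<\delta\le1/10$. Over indicator families on finite alphabets with at most $m$ members and VC dimension at most $d$,*
$$\sup_{\mathcal F}N_{\rm own}(\mathcal F,\varepsilon,\delta)\asymp\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\log m}{\varepsilon}.$$
*If all owners must be born at time zero and $m\ge\varepsilon^{-C}$, the corresponding supremum has order $\log(m/\delta)/\varepsilon^2$. All implied constants are absolute.*

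**Proof.** Put $D=d+\log(1/\delta)$.

*Upper bounds.* Let $\tau=\log(4m^2/\delta)/N$, and assume $\tau\le1$. Give each set $\{f\ne f'\}$ a pilot owner with allocation $\delta/(2m^2)$. By (6), every law $Q$ satisfying these intervals has
$$Q|f-f'|=Q(f-f')^2\le\tfrac32\|f-f'\|^2+2\tau.\tag{7}$$

Let $J$ be the largest integer with $4^{-J}\ge\tau$. After the pilot, choose $2^{-l}$-nets $T_l\subseteq\mathcal F$ in the norm $\|\cdot\|$, for $0\le l\le J$. They can be chosen with $\log|T_l|\le Cd(l+1)$ (Appendix A). Let $\pi_lf$ be a nearest point of $T_l$, and set $\pi_{-1}f=0$.

Audit each increment $g=\pi_lf-\pi_{l-1}f$ at level $2^{-l}\sqrt{N/D}$. Divide the allocation $\delta2^{-l-2}$ equally among the owners with index $l$. The total allocation over both rounds is at most $\delta$.

Here $\ell\le CD(l+1)$. Also $Qg^2\le C4^{-l}$, trivially for $l=0$ and by (7) otherwise. Proposition 4 bounds the error of the increment by $C(l+1)2^{-l}\sqrt{D/N}$. By (7), the remainder satisfies $Q|f-\pi_Jf|\le8\tau$.

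Summing, $Qf$ lies within $C(\sqrt{D/N}+\tau)$ of a number that does not depend on $Q$. This gives the first upper bound. For births at time zero, use a Hoeffding interval with allocation $\delta/m$ for each $f$.

*Lower bounds.* First take all subsets of $d$ categories. Draw a frame with independent entries from an unknown law $P$. For large $M$, the law $P_z$ is within $\varepsilon$ of $P$ in total variation with probability at least $1-\delta$. Any member of $\mathcal S$ then estimates $P$ within $2\varepsilon$, with probability at least $1-3\delta$, from at most $N$ independent draws. This requires $N\ge cD/\varepsilon^2$ (Appendix A).

If $\log m\le C/\varepsilon$, this bound already dominates the other term up to a constant. Otherwise, let $q$ be the largest power of two with $q^2\le m$, and take
$$N=\lfloor\log_2(q^2)/(128\varepsilon)\rfloor.$$
For large $C$ we have $64\le N\le(\log m)^2$ and $q\ge(64N)^{10}$. Theorem 1(i), applied to $\mathcal F_{q,2}$, gives width greater than $\varepsilon$ with probability at least $0.57>\delta$.

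For births at time zero, take $N=\lfloor\log_2(q^2)/(92\varepsilon)^2\rfloor$. The assumptions $\varepsilon\le c$ and $m\ge\varepsilon^{-C}$ ensure $N\ge64$ and $q\ge(64N)^{10}$, so Theorem 1(ii) applies in the same way. $\square$

## 4 The alphabet limits the cost for every family

### 4.1 Comparison with unrestricted inference

For real-valued scores, a union bound over the family can be very wasteful, since $m$ can be arbitrarily large on a fixed alphabet. The next result depends on neither $m$ nor the range of the scores.

**Theorem 6 (Sharp overhead of linear ownership).** *There is an absolute constant $C$ such that, for every finite family $\mathcal F$ of real scores on $k$ categories, every $\varepsilon>0$ and every $0<\delta\le1/10$,*
$$N_{\rm own}(\mathcal F,C\varepsilon,\delta)\le2\lceil\log(k/\delta)\rceil\,N_{\rm free}(\mathcal F,\varepsilon,\delta).$$
*At $\delta=1/10$, no fixed choice of $C$ allows the factor to be replaced by $o(\log k)$.*

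For the last assertion, fix $C$ and an even $d$, and put $\varepsilon=1/(32C)$. The VC inequality gives $N_{\rm free}(\mathcal F_{q,d},\varepsilon,1/10)=O_C(d)$. For large $q$, Theorem 1(i) with $N=\lfloor d\log_2q/4\rfloor$ gives
$$N_{\rm own}(\mathcal F_{q,d},1/32,1/10)\ge\tfrac18\,d\log_2k.$$

We now prove the upper bound. Subtracting constants from scores and adjoining the zero score change no width. So assume that $0\in\mathcal F$ and that all scores vanish at a fixed category $x_0$. With independent uniform signs $\sigma_j$, define
$$K_s=\max_{x_1,\dots,x_s}\mathbb E\max_{f\in\mathcal F}\Big|\sum_{j=1}^s\sigma_jf(x_j)\Big|.$$
Set
$$n=N_{\rm free}(\mathcal F,\varepsilon,\delta),\qquad R=K_n/n,\qquad N=n\lceil\log(k/\delta)\rceil.$$
We may assume $R>0$, since otherwise every score vanishes.

**Proposition 7 (The unrestricted benchmark).**

*(a) For $s\le n$, $K_s\le2\sqrt{sn}\,R$. In particular, $|f|\le2\sqrt n\,R$ for every $f\in\mathcal F$.*

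*(b) For any $x_1,\dots,x_N$ and independent standard normal $\gamma_j$, $\ \mathbb E\max_f|\sum_j\gamma_jf(x_j)|\le CNR$.*

*(c) $R\le C\varepsilon$.*

Appendix B proves this by standard arguments. It remains to construct owners with width at most $CR$.

### 4.2 Pilot owners control the tails of all differences

Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. The following result replaces (7).

**Proposition 8 (Tail transfer).** *There are pilot owners, with total allocation at most $\delta/2$, such that every law $Q$ satisfying their intervals obeys*
$$Q(|g|>t)\le3\widetilde P(|g|>t/4)+C(R/t)^{3/2}\qquad\text{for all }g\in\mathcal G,\ t>0.$$

**Proof.** Consider a scale $a=2^iR$ with $i\ge44$ and $a\le4\sqrt n\,R$. Put
$$s=\lceil n2^{-3i/2}\rceil,\qquad\eta=16\cdot2^{-i/4}.$$
Since $n\ge4^i/16$, we have $i\le s\le2n2^{-3i/2}\le n$. Also $48\eta\le1/2$.

*A small collection of separating sets.* Define the ramps $\phi_g=\min\{1,(|g|/a-1)_+\}$. Let $\mu$ be any law, and let $\mu_s$ be the empirical law of $s$ draws from it. Symmetrization, contraction and Proposition 7(a) give
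$$\mathbb E\max_{g\in\mathcal G}|(\mu_s-\mu)\phi_g|\le\frac{8K_s}{as}\le\eta.$$
Thus every law is within $\eta$, on all ramps, of some $s$-point empirical law.

For each ordered pair $(\mu',\nu')$ of $s$-point empirical laws, choose a ramp $\phi$ maximizing $(\mu'-\nu')\phi$. Let $\mathcal A_i$ consist of the resulting sets $\{\phi\ge1/2\}$. Then $|\mathcal A_i|\le k^{2s}$.

Suppose $\mu$ is supported on $\{|g|\ge2a\}$ and $\nu$ on $\{|g|\le a\}$, so that $(\mu-\nu)\phi_g=1$. The ramp $\phi$ chosen for their empirical approximations has $(\mu-\nu)\phi\ge1-4\eta$. Equivalently, $\mu(1-\phi)+\nu\phi\le4\eta$. Hence some $A\in\mathcal A_i$ satisfies
$$\mu(A^c)+\nu(A)\le8\eta.\tag{8}$$

*Repeated separation.* Let $\mathcal B_i$ consist of $\mathcal X$ and the intersections of at most six members of $\mathcal A_i$. This collection is fixed before sampling, and $|\mathcal B_i|\le k^{18s}$.

Take any $Q$ and $g$ with $Q(|g|\ge2a)>0$, and let $\mu=Q(\cdot\mid|g|\ge2a)$. Start with $B=\mathcal X$. Apply (8) with $\nu$ equal to $\widetilde P$ conditioned on $B\cap\{|g|\le a\}$, and replace $B$ by $B\cap A$. Do this six times, stopping early if the conditioning set has mass zero. The resulting $B\in\mathcal B_i$ satisfies
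$$\mu(B)\ge1-48\eta\ge\tfrac12,\qquad\widetilde P(B)\le\widetilde P(|g|>a)+(8\eta)^6.$$

*Funding.* Give every member of $\mathcal B_i$ a pilot owner, dividing $\delta2^{-i}$ equally among them. Then $\ell\le Cs\log(k/\delta)$, so $\ell/N\le C2^{-3i/2}$. If $Q$ satisfies these intervals, (6) gives
$$Q(|g|\ge2a)\le2Q(B)\le3\widetilde P(|g|>a)+C2^{-3i/2}.$$

For general $t$, choose the integer $i$ with $t/4<2^iR\le t/2$. If $i<44$, the claim holds for a large enough $C$. If $2^iR>4\sqrt n\,R$, its left side is zero by Proposition 7(a). Otherwise it follows from the last display. $\square$

Integrating the tail bound gives, for every $g\in\mathcal G$ and $a>0$,
$$Q\min\{g^2/a,|g|\}\le\frac{48\|g\|^2}{a}+\frac{CR^{3/2}}{\sqrt a},\qquad Q|g|\le12\|g\|+CR.\tag{9}$$
For the first inequality, integrate against the derivative of $\min\{t^2/a,t\}$, which is at most $2\min\{t/a,1\}$. For the second, bound the tail by one on $[0,R]$.

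### 4.3 The second round

The Gaussian process $N^{-1/2}\sum_j\gamma_jf(X_j)$ on the pilot outcomes has canonical metric $\|f-f'\|$. By Proposition 7(b), its expected maximum is at most $C\sqrt N R$. Put $u_l=\sqrt{2^l/N}$. The majorizing measure theorem (Appendix A) gives sets $T_l\subseteq\mathcal F$, with nearest-point maps $\pi_l$, such that
$$|T_l|\le2^{2^l},\qquad\sum_{l\ge0}u_l\|f-\pi_lf\|\le CR\quad\text{for every }f.$$

Let $l_0$ and $l_1$ be the least integers with $2^{l_0}\ge N/n$ and $2^{l_1}\ge N$. For each $f$, define $g_{l_0}=\pi_{l_0}f$, and $g_l=\pi_lf-\pi_{l-1}f$ for $l_0<l\le l_1$. All these increments belong to $\mathcal G$. Since $u_{l_0}\le\sqrt{2/n}$, $\|g_{l_0}\|\le2\sqrt n\,R$ and $1\le u_{l_1}\le\sqrt2$, we have
$$\sum_{l=l_0}^{l_1}u_l\|g_l\|\le CR,\qquad\|f-\pi_{l_1}f\|\le CR.\tag{10}$$

Audit each increment $g_l$ at level $a=(\|g_l\|+R)/u_l$. Divide $\delta2^{-l-2}$ equally among the owners with index $l$. There are at most $2^{2^{l+1}}$ increments with this index, and $2^l\ge\log(1/\delta)$. Hence $\ell/N\le Cu_l^2$.

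For any $Q$ satisfying the intervals of both rounds, Proposition 4 and (9) give
$$|Qg_l-\widehat P\bar g_l|\le C\big(u_l\|g_l\|+Ru_l+R\sqrt{u_l}\big).$$
By (10) and geometric summation, these errors total at most $CR$. The remainder satisfies $Q|f-\pi_{l_1}f|\le CR$ by (9) and (10).

Thus $Qf$ is within $CR$ of $\sum_l\widehat P\bar g_l$ for every compatible $Q$. The auditor uses $2N$ inspections and allocation at most $\delta$, and its width is always at most $CR$. Proposition 7(c) completes the proof of Theorem 6. $\square$

## 5 Related work: projection, union bounds and restricted inference

**Event ownership and polyhedral estimation.** Li and Chen (2026) prove that funded events can be reused by adaptively selected claims, and they study acquisition costs empirically. Their sharp factor $m$ is a starting moment of an unstructured martingale family. It does not bound the inspections required by a structured family. The polyhedral estimates of Juditsky and Nemirovski (2020) also combine linear statistics, a union bound and projection, including for discrete observations. They prove near-optimality in structured cases, notably spectratopes under sub-Gaussian noise. Theorem 6 treats every finite score family under direct categorical sampling.

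**Completeness of the union bound.** Talagrand (1987, 2021) showed that union bounds and convex hulls capture Gaussian suprema up to constants. Latała (2023) studies this principle for other canonical processes. Hu, Wang and Wu (2026) obtain convex-hull representations for log-concave tails, and Hu and Wang (2026) show failure under log-convex tails. Park and Pham (2024) construct explicit covers of upper-tail events of positive empirical processes. These results evaluate probabilities under one given law. An owner must be valid under every frame, and Proposition 3 uses that requirement.

**Limits of restricted inference.** Livni and Moran (2020) show that PAC-Bayes bounds with a data-independent prior cannot explain the learning of thresholds. Their theorem concerns a learner's own posterior. Ours concerns simultaneous ranges and allows priors selected from earlier data.

Finite planes are a known source of difficult classes of VC dimension two (Alon, Haussler and Welzl, 1987). The closest use is Feldman's (2017) statistical-query lower bound for lines over a finite field. There an oracle may answer adversarially within a tolerance. Our auditor sees raw outcomes, designs its own intervals and has no limit on the number of statistics.

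**Borrowed techniques.** Proposition 2 is the usual moment argument for limited independence (Bellare and Rompel, 1994). Proposition 8 combines Maurey's empirical approximation (Pisier, 1981), pairwise separating sets in the manner of Yatracos (1985), and reweighting as in boosting (Freund, 1995). Clipping the increments of a chain follows Ossiander (1987).

## 6 Discussion

### 6.1 Consequences for the design of owners

**The unit that receives an allocation affects the sample size.** For lines in a finite plane, one joint VC event gives a fixed width with a bounded number of inspections. No funding of scalar linear events does so. The abstract contract of Li and Chen can express the joint event: after a pilot, create one owner for the nonlinear statistic $\max_f|P_zf-\widetilde Pf|$. Theorem 1 shows that an implementation needs some extension beyond linear owners to recover VC rates.

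**Selection from earlier data has a definite worst-case value.** In the regime of Theorem 5, it reduces the family-size term from $(\log m)/\varepsilon^2$ to $(\log m)/\varepsilon$. Further rounds, sharper intervals and better inspection rules can improve only the constant.

**Small alphabets limit the loss.** With a fixed number of categories and a fixed error level, linear owners are within constant factors of unrestricted inference, in both width and inspections, for every finite family of category scores.

### 6.2 Scope and limitations

The bounds are worst-case over frames and frame sizes, and the constants are not optimized. Theorem 1 needs an alphabet that is a large polynomial in $N$. Width is measured before any new inspection prompted by the eventual claim.

The lower bound covers mixtures whose weights are fixed at birth and whose e-values are evaluated at funded looks. It does not cover weights that depend on the candidate frame, which a paid start can produce when it is inverted. It also does not cover the running intersection of a mixture's regions over all times.

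The upper bounds concern scores shared by all subjects. Subject-specific scores can be handled by treating a subject–category pair as a category, which replaces $k$ by $Mk$ in the bound of width by $CR$. The construction in Section 4 can create exponentially many owners, and we make no claim about running time or receipt size.

## Broader impact

An OPEN response can reflect the form in which guarantees were funded, even when the observations would have supported a decision. Recognizing this may prevent unnecessary data collection. All guarantees here assume truthful inspections and the stated sampling rules.

## References

- N. Alon, D. Haussler and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. *Symposium on Computational Geometry*, 1987.
- M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.
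- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.
- X. Hu and H. Wang. Failure of convex-hull bounds under log-convex tails. arXiv:2607.00538, 2026.
- X. Hu, H. Wang and X. Wu. The decomposition theorem for canonical processes with log-concave tails. arXiv:2609.24301, 2026.
- A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14, 2020.
- R. Latała. Bounding suprema of canonical processes via convex hull. *High Dimensional Probability IX*, 2023.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
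- A. Li and W. Chen. Reusing statistical guarantees under change: Selection costs and event ownership. arXiv:2610.09391, 2026.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 1987.
- J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
- M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer, 2021.
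- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

## Appendix A: Results used from the literature

**VC classes.** Let $\mathcal F$ be an indicator family of VC dimension at most $d$, with $d\ge1$. Under every law and for $0<t\le1$, it contains an $L_2$ $t$-net of logarithmic size at most $Cd\log(2/t)$ (Haussler, 1995). For $N$ independent draws from $P$, with probability at least $1-\delta$,
$$\max_f|\widehat Pf-Pf|\le C\sqrt{(d+\log(1/\delta))/N}$$
(Talagrand, 1994).

**Discrete distributions.** Let $d\ge2$, $\varepsilon\le c$ and $\beta\le1/3$. Estimating every law on $d$ points within $\varepsilon$ in total variation, with failure probability at most $\beta$, requires at least $c(d+\log(1/\beta))/\varepsilon^2$ independent draws (see Canonne, 2020).

**Majorizing measures.** Let $(Z_t)_{t\in T}$ be a centered Gaussian process on a finite set, with its canonical metric. There are sets $T_l\subseteq T$ with $|T_l|\le2^{2^l}$ and
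$$\max_t\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)\le C\,\mathbb E\max_tZ_t$$
(Talagrand, 1987; 2021, Theorem 2.10.1).

**Random signs.** We use three facts from Ledoux and Talagrand (1991).

- Symmetrization bounds an expected uniform deviation by twice the expected absolute Rademacher average.
- Composing a class with an $L$-Lipschitz map that fixes zero multiplies this average by at most $2L$.
- For independent symmetric vectors $\xi_j$ and any seminorm, Lévy's inequality gives $\Pr(\max_j\|\xi_j\|\ge t)\le2\Pr(\|\sum_j\xi_j\|\ge t)$.

We also use $\mathbb E|\sigma_1+\dots+\sigma_r|\ge\sqrt{r/2}$ (Szarek, 1976).

## Appendix B: Proof of the benchmark proposition

**(a)** By Jensen's inequality, $K_s$ is nondecreasing in $s$. Take points attaining $K_s$, and repeat each $r=\lfloor n/s\rfloor\ge n/(2s)$ times. Each point receives a symmetric coefficient of mean absolute value at least $\sqrt{r/2}$. Averaging over these absolute values gives
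$$K_n\ge\sqrt{r/2}\,K_s\ge\tfrac12\sqrt{n/s}\,K_s.$$
The bound on $|f|$ is the case $s=1$.

**(b)** Split the $N$ points into blocks of size $n$. In one block, write $\gamma_j=\sigma_j\int_0^\infty\mathbf 1\{|\gamma_j|>u\}\,du$, where the signs are independent of the magnitudes. Let $H(u)$ count the indices with $|\gamma_j|>u$, and put $K_0=0$. By (a), the block contributes at most
$$\int_0^\infty\mathbb EK_{H(u)}\,du\le2nR\int_0^\infty\sqrt{\Pr(|\gamma_1|>u)}\,du\le CnR.$$
Sum over the $N/n$ blocks.

**(c)** Let $x_1,\dots,x_n$ attain $K_n$. Draw the label $0$ with probability $1/2$, and each label $j\in\{1,\dots,n\}$ with probability $1/(2n)$. Let $P$ be the law of the corresponding category. For independent $Y_i,Y_i'\sim P$, put
$$Z=\max_f\Big|\sum_{i=1}^n\big(f(Y_i)-f(Y_i')\big)\Big|.$$

The summands are symmetric, so we may insert independent signs. For each $j\ge1$, some pair has labels $(j,0)$ with probability $1-(1-1/(4n))^n>1/5$. Such a pair contributes $f(x_j)$, because $f(x_0)=0$. Keep one such pair for each $j$ that occurs, and average out the signs of all other pairs. Then average over which labels occur. These two uses of Jensen's inequality give $\mathbb EZ\ge K_n/5$.

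By (a), replacing one pair changes $Z$ by at most $8\sqrt n\,R$. The Efron–Stein inequality gives $\operatorname{Var}Z\le32K_n^2$. The Paley–Zygmund inequality then gives $\Pr(Z\ge K_n/10)\ge c_0$ for an absolute $c_0>0$. Fix an absolute integer $r$ with $(1-c_0)^r\le0.2$.

Draw a frame $z$ with $M=(r+1)n$ independent entries from $P$, and run an unrestricted auditor attaining $N_{\rm free}=n$. Resample the first $rn$ uninspected entries to obtain $z'$. The transcript has the same joint law with $z'$ as with $z$. With probability at least $1-3\delta\ge0.7$, both frames are therefore covered and the width is at most $\varepsilon$. On this event,
$$\max_f|P_zf-P_{z'}f|\le\varepsilon.$$

On the other hand, $M(P_z-P_{z'})$ is a sum of $r$ independent symmetric blocks, each with seminorm distributed as $Z$. By Lévy's inequality, the left side above is at least $K_n/(10M)$ with probability at least $0.4$. The two events intersect, so $R\le10(r+1)\varepsilon$. $\square$
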